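# Connected k-Subgraphs with Signed Weights: A Linear Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of a maximum-weight connected set of at most $k$ nodes, when node weights may have either sign. Hochbaum and Pathria asked how well this problem can be approximated. A heaviest single node is within a factor $k$ of the optimum. We prove that, unless P = NP, polynomial-time algorithms can improve this guarantee only by a constant factor: the ratio $\alpha k$ is attainable for every $\alpha>1/4$ and for no $\alpha<1/161$. Without the cardinality bound, approximation within $cn$ on $n$-node graphs is NP-hard for some constant $c>0$. Finally, assuming P ≠ NP, we show that a class closed under topological minors admits the ratio $\varepsilon k$ for every $\varepsilon>0$ exactly when it omits some graph having at most one node of degree greater than three.

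## 0 Introduction

Consider a graph $G=(V,E)$ on $n$ nodes, with integer node weights $w$ of arbitrary sign, and a bound $k\le n$. The *Signed Connected k-Subgraph* problem asks for a set $S$ of at most $k$ nodes that induces a connected subgraph and has maximum total weight $w(S)$. We denote the optimal weight by OPT. We assume that some node has positive weight, since otherwise a single node is optimal. A *$\rho(k)$-approximation* is a polynomial-time algorithm that returns a feasible set of weight at least $\mathrm{OPT}/\max\{1,\rho(k)\}$.

Hochbaum and Pathria [HP94], motivated by oil drilling and forest harvesting, studied the version with exactly $k$ nodes and non-negative weights. They obtained ratio $k$ for maximization by building a solution around a heaviest usable node, and they closed by asking for hardness and approximation results for the signed version. The heaviest node gives ratio $k$ there as well. For non-negative weights, constant ratios follow from later work on budgeted trees [JMP00]. We show that for signed weights the heaviest node is already optimal up to a constant factor, unless P = NP.

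The case $k=n$ is the *Maximum-Weight Connected Subgraph* problem. It is NP-hard to approximate within any constant factor [ALM13, EK14], by the result of Feigenbaum, Papadimitriou and Shenker on net worth maximization [FPS01]. Bateni, Hajiaghayi and Liaghat [BHL13] prove hardness of this kind for net worth on bounded-degree graphs. From these reductions we take the idea of a large entry cost that cancels most of the profit. Such a gap can be enlarged by joining many copies of a hard instance, as we do for planar graphs, but the number of copies is necessarily $o(n)$. To get a linear gap we use a single instance, in which every connected set avoiding one special node has weight at most 1. To our knowledge, no linear lower bound was previously known, in terms of either $k$ or $n$.

Call a graph *nearly subcubic* if at most one of its nodes has degree greater than three. Section 1 proves linear lower bounds for bipartite graphs and for nearly subcubic graphs, and a lower bound of $k^{1-\varepsilon}$ for planar graphs of maximum degree three. Section 2 gives a $(\frac14+\varepsilon)k$-approximation for all graphs. Section 3 shows that forbidding the subdivisions of any one nearly subcubic graph permits an $\varepsilon k$-approximation, and then classifies all classes closed under topological minors. Section 4 is a summary.

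## 1 Problem Complexity

### 1.1 A Linear Lower Bound

We reduce from *d-Set Packing*: given a family $F$ of $d$-element sets, find a largest subfamily of pairwise disjoint sets. Let $\nu(F)$ be its cardinality.

For $d\ge3$ and an integer $W\ge0$, the graph $G(F,W)$ consists of:

- a *hub* $h$ of weight $-W$;
- an *element node* of weight 1 for each element of $\bigcup F$;
- for each $e=\{x_1,\dots,x_d\}\in F$, a path $e_1,\dots,e_{d-1}$ of nodes of weight $-1$, together with the edges $he_1$, $e_{d-1}x_d$, and $e_ix_i$ for $1\le i\le d-1$.

Let $G'(F,W)$ be obtained by contracting each of these paths to one node of weight $1-d$. In either graph, $m$ disjoint members of $F$, with their elements and the hub, give a connected set of weight $m-W$. In $G'(F,W)$ this set has $(d+1)m+1$ nodes.

**Lemma 1.1** *Let $S$ be a connected set in $G(F,W)$ or $G'(F,W)$. If $h\notin S$, then $w(S)\le1$. If $h\in S$, then at least $w(S)+W$ pairwise disjoint members of $F$ can be found from $S$ in polynomial time.*

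**Proof:** A connected set in $G'(F,W)$ expands to one of equal weight in $G(F,W)$, so we treat the latter graph. A *link* is a maximal subpath of some $e_1,\dots,e_{d-1}$ that lies in $S$. A link with $j$ nodes has weight $-j$. It is adjacent to $j+1$ element nodes if it contains $e_{d-1}$, and to $j$ element nodes otherwise.

Let $u=h$ if $h\in S$. Otherwise let $u$ be any element node of $S$; if there is none, then $w(S)<0$ and we are done. Starting from $\{u\}$, repeatedly add a link adjacent to the current set, together with those of its element neighbors in $S$ that are not yet present. Distinct links are non-adjacent, and the hub and the element nodes form an independent set. Since $S$ is connected, the process therefore exhausts $S$.

Each step increases the weight by at most 1. Suppose that a step, using a link of $e$, does increase it. Then the link contains $e_{d-1}$, and all of its element neighbors are added in this step. The link must therefore be attached to the current set through $h$. Hence $h\in S$ and the link contains $e_1$, so all $d$ elements of $e$ are added in this step.

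If $h\notin S$, no step increases the weight, and $w(S)\le1$. If $h\in S$, at least $w(S)+W$ steps increase it, and the corresponding members of $F$ are pairwise disjoint. ■

Hazan, Safra and Schwartz [HSS03] proved that *6-Dimensional Matching*, a special case of *6-Set Packing*, is NP-hard to approximate within $23/22-\varepsilon$ for every $\varepsilon>0$.

**Theorem 1.1** *Unless P = NP, the Signed Connected k-Subgraph problem has no $\alpha k$-approximation with $0<\alpha<1/161$. This holds even for bipartite graphs in which all nodes but one have weight $1$ or $-5$.*

**Proof:** Suppose there is such an algorithm. Let $F$ be an instance of *6-Set Packing* with $m=\nu(F)\ge2$. Set

$$k=7m+1,\qquad \rho=\max\{1,\alpha k\},\qquad W=m-\lfloor\rho\rfloor-1\ge0,$$

and run the algorithm on the bipartite graph $G'(F,W)$. As $m$ is unknown, we try each possible value and keep the largest packing found.

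For the correct value, $\mathrm{OPT}\ge m-W>\rho$. The returned set thus has weight greater than 1, and so at least 2. By Lemma 1.1 it contains $h$ and yields a packing of cardinality at least

$$W+2\ \ge\ m-\alpha k\ =\ (1-7\alpha)m-\alpha. \tag{1}$$

Since $1-7\alpha>22/23$, there are constants $\eta>0$ and $m_0$ such that this is at least $(22/23+\eta)m$ whenever $m>m_0$. Instances with $m\le m_0$ are solved by enumeration. By [HSS03], P = NP. ■

**Theorem 1.2** *There is a constant $c>0$ such that, unless P = NP, the problem with $k=n$ has no $cn$-approximation. This holds even for graphs in which all nodes but one have degree at most three and weight $\pm1$.*

**Proof:** For some $\gamma>0$, it is NP-hard to find an independent set of at least $1-\gamma$ times the maximum cardinality in a cubic graph [AK00]. Given a cubic graph on $N$ nodes, let $F$ contain, for each node, the set of its three incident edges. Packings in $F$ correspond to independent sets, so $m=\nu(F)\ge N/4$.

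Each element lies in two members of $F$. Hence $G(F,W)$ has the required degrees and weights, and it has $n=7N/2+1\le14m+1$ nodes. Fix a positive rational $c<\min\{1/30,\gamma/14\}$. Repeat the preceding proof on $G(F,W)$, with $k=n$ and with $c$ in place of $\alpha$. Again $W\ge0$ for $m\ge2$. As in (1), we obtain an independent set of cardinality at least $m-cn\ge(1-14c)m-c$. This exceeds $(1-\gamma)m$ for all sufficiently large $m$. ■

### 1.2 Planar Graphs

The hub makes these instances far from planar. For planar graphs we use instead the problem of finding a path that avoids forbidden pairs [GMO76], and we first prove its hardness in the form we need.

A *paired graph* is a graph $D$ with two nodes $s,t$ and a collection of disjoint pairs of other nodes. A path is *admissible* if it contains at most one node of each pair. Let $D^+$ be obtained by adding, for each pair, a new node adjacent to exactly the two nodes of that pair. We call the resulting two-edge path a *wire*.

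**Lemma 1.2** *It is NP-hard to decide whether a paired graph has an admissible $s$–$t$ path. This holds even if $D^+$ is a plane graph of maximum degree three in which $s$ and $t$ have degree one and lie on the outer face.*

**Proof:** Satisfiability is NP-complete for formulas with a planar variable–clause incidence graph, in which each clause has two or three literals and each variable occurs three times, with both signs [Lic82, DJPSY94]. For each variable and each clause we build a plane gadget. It has terminals $\sigma,\tau$ and one *port* for each incident edge of the incidence graph, all on its outer face.

- A variable has two parallel $\sigma$–$\tau$ paths. The inner nodes of the *false* path are the ports of its positive occurrences. Those of the *true* path are the ports of its negative occurrences.
- A two-literal clause has two parallel $\sigma$–$\tau$ paths, each with one port as its only inner node.
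- A three-literal clause has ports $a_1,a_2,a_3$ and consists of the paths $\sigma a_1\mu a_2\tau$, $\sigma p_1\mu p_2\tau$ and $\sigma a_3\tau$, drawn from top to bottom. The nodes $p_1,p_2$ form a pair, whose wire passes between $\mu$ and $a_3$.

Every admissible $\sigma$–$\tau$ path in a clause gadget uses a port, and each port is the only port on some such path. For each occurrence of a variable in a clause, pair the two corresponding ports. Join all the gadgets in series from a new node $s$ to a new node $t$, using edges that we call *connectors*. An admissible $s$–$t$ path selects a truth assignment and at least one true literal in each clause. Conversely, a satisfying assignment gives such a path.

To draw the graph, take a straight-line drawing of the incidence graph with distinct $x$-coordinates. Surround its nodes by small discs whose projections on the $x$-axis are disjoint. Place each gadget in a smaller concentric disc, reflecting it if necessary to match the cyclic order of its at most three ports. The wires between gadgets follow the incidence edges and do not cross each other. Use the left-to-right order for the series connection, with $s$ and $t$ at the far left and right. A connector crosses the vertical strip between two consecutive discs, and turns within each annulus to reach its terminal. The two connectors in an annulus can be drawn disjointly, each winding less than twice around it. Thus the only crossings are between a connector and a wire, and there are polynomially many.

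Remove the crossings one at a time. Where a connector crosses the wire of $\{u,v\}$, replace a short part of the connector by two parallel two-edge paths, with inner nodes $y$ and $y'$. Cut the wire so that its two halves end at these nodes, replacing the pair $\{u,v\}$ by $\{u,y\}$ and $\{y',v\}$. Every $s$–$t$ path must use one of $y,y'$. It can respect both new pairs exactly when it does not contain both $u$ and $v$, so the answer is unchanged.

Only the unpaired nodes $\sigma,\mu,\tau$ of three-literal clauses now have degree greater than three. Split each into two adjacent nodes of degree three, respecting the drawing. This also leaves the answer unchanged. ■

**Theorem 1.3** *For every $0<\varepsilon<1$, there is no $k^{1-\varepsilon}$-approximation unless P = NP. This holds even for planar graphs of maximum degree three, with weights in $\{-1,0,1\}$ and $k=n$.*

**Proof:** Take $D^+$ as in Lemma 1.2, and let $N$ be its number of nodes. Give weight $-1$ to the paired nodes, weight 1 to the middle nodes of the wires, and weight 0 to all other nodes. Make $m=(N+1)^{\lceil1/\varepsilon\rceil}$ copies. Add nodes $z_0,\dots,z_m$ of weight 1, and join $s$ and $t$ of the $i$th copy to $z_{i-1}$ and $z_i$ respectively. The resulting graph is planar and has maximum degree three.

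Suppose there is an admissible $s$–$t$ path. Together with the middle nodes adjacent to it, it has weight 0. Taking this set in each copy, along with every $z_i$, shows that $\mathrm{OPT}\ge m+1$.

Suppose there is none, and let $S$ be connected with $|S|\ge2$. If $S$ contains the middle node of a wire, it also contains one of its ends. Hence each wire contributes at most 0 to $w(S)$, and at most $-1$ if both of its ends are in $S$. If $S$ contains no $z_i$, then $w(S)\le0$. Otherwise the $z_i$ in $S$ are consecutive, say $j+1$ in number, and $S$ contains an $s$–$t$ path in each of the $j$ copies between them. Such a path either traverses a wire or is an inadmissible path of $D$. In both cases it contains both ends of a wire. Thus $w(S)\le(j+1)-j=1$, and $\mathrm{OPT}=1$.

Finally, $n\le(m+1)(N+1)\le(m+1)^{1+\varepsilon}$, so $n^{1-\varepsilon}<m+1$. An $n^{1-\varepsilon}$-approximation would distinguish the two cases. ■

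## 2 Approximation Algorithm for General Graphs

We now show that packing small sets around one hub is the only obstacle to a ratio of $\varepsilon k$. We formulate this packing problem first, and then solve it greedily.

### 2.1 The Hub Packing Problem

Fix a positive integer $\ell$. Instances with $k\le\ell$ can be solved by enumeration, so assume $k>\ell$. Let $M>0$ be the maximum weight of a connected set of at most $\ell$ nodes.

**Instance:** *A node $h$ and an integer budget $b\ge1$. A* piece *is a connected set $P\subseteq V\setminus\{h\}$ that has at most $\ell$ nodes, has positive weight, and contains a neighbor of $h$. A* $b$-packing *is a family $A$ of disjoint pieces whose size $\|A\|=\sum_{P\in A}|P|$ is at most $b$.*

**Optimization Problem:** *Find a $b$-packing $A$ maximizing $w(A)=\sum_{P\in A}w(P)$.*

The pieces can be listed in polynomial time, and each has weight at most $M$. We say that a packing algorithm has *error $\beta$* if its output $A$ satisfies

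$$w(A)\ \ge\ w(O)-(\beta b+1)M$$

for every $b$-packing $O$. Such an algorithm is used as follows.

```
1. Find a heaviest connected set of at most ℓ nodes.
2. For each node h and each b = 1, ..., k-1, compute a b-packing,
   and form the union of its pieces with {h}.
3. Return the heaviest set found in Steps 1 and 2.
```

**Lemma 2.1** *Given a polynomial-time packing algorithm with error $\beta\ge0$, this procedure is a $(\beta+3/\ell)k$-approximation.*

**Proof:** Every set considered is feasible. Let $\mathrm{ALG}\ge M$ be the weight returned.

Root a spanning tree of an optimal solution. While more than $\ell$ nodes remain, choose a deepest node whose remaining subtree has more than $\ell$ nodes, and remove that subtree. At most $k/\ell$ subtrees are removed. What is left is empty or is a connected set of at most $\ell$ nodes, so its weight is at most $M$.

Let $C$ be a removed subtree, with root $h$, and put $b=|C|-1$. The subtrees of $C$ rooted at the children of $h$ have at most $\ell$ nodes each. Those of positive weight form a $b$-packing $O$. If $A$ is the packing computed for $h$ and $b$, then

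$$w(C)\le w(h)+w(O)\le w(h)+w(A)+(\beta b+1)M\le(2+\beta|C|)\,\mathrm{ALG}.$$

Summing gives $\mathrm{OPT}\le(\beta k+2k/\ell+1)\,\mathrm{ALG}$, and $1<k/\ell$. ■

### 2.2 A $(\frac14+\varepsilon)k$-Approximation Algorithm

Define the *density* of a piece $P$ as $w(P)/|P|$. Scan the pieces in order of non-increasing density, and accept each one that is disjoint from those already accepted. If the total size exceeds $b$, stop and discard the last piece accepted.

**Lemma 2.2** *This greedy algorithm has error $1/4$.*

**Proof:** Let $A$ be the output, and let $A'$ be the accepted family before any piece is discarded. Then $w(A)\ge w(A')-M$. Label each node covered by $A'$ with the density of its piece. The labels are positive and sum to $w(A')$.

Let $O$ be a $b$-packing. Each $Q\in O$ that was scanned contains a node whose label is at least the density of $Q$. Assign such a node to $Q$; these nodes are distinct because the pieces of $O$ are disjoint. If some pieces of $O$ were not scanned, then more than $b\ge|O|$ nodes are labeled, and every label is at least the density of each unscanned piece. These pieces can therefore be assigned further distinct nodes. Hence $w(A')\ge\sum_{Q\in O}w(Q)/|Q|$. Since $1-1/x\le x/4$ for all $x>0$,

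$$w(O)-w(A')\ \le\ M\sum_{Q\in O}\Bigl(1-\frac1{|Q|}\Bigr)\ \le\ \frac{bM}{4}. \qquad ■$$

Taking $\ell=\lceil3/\varepsilon\rceil$ in Lemma 2.1 gives the following.

**Theorem 2.1** *For every fixed $\varepsilon>0$, the Signed Connected k-Subgraph problem has a $(\frac14+\varepsilon)k$-approximation.*

## 3 Approximation Algorithm for Restricted Graphs

A graph $H$ is a *topological minor* of $G$ if some subgraph of $G$ is a subdivision of $H$. In Sections 3.1 and 3.2, $H$ is a fixed nearly subcubic graph on $p$ nodes that is not a topological minor of $G$.

We solve *Hub Packing* by local search. The method of analyzing local search through separators in the union of two solutions is due to Chan and Har-Peled [CH12] and to Mustafa and Ray [MR10]; see [CKM19] for its use under a cardinality bound. Here $G$ itself need not have small separators, since it may be a bounded-degree expander. We show that they do exist in the part of $G$ covered by two packings at the same hub.

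### 3.1 The Union of Two Packings

Let $A$ and $O$ be $b$-packings at a node $h$. Let $U$ be the subgraph of $G$ induced by the nodes of their pieces, and put $q=7\ell^2p$.

**Lemma 3.1** *The graph $U$ has no $K_q$ minor.*

**Proof:** Suppose that $B_1,\dots,B_q$ are disjoint, connected, pairwise adjacent sets in $U$. For each $i$, choose a piece $P_i\in A\cup O$ that meets $B_i$. Draw an arc from $i$ to $j\ne i$ if $P_i$ meets $B_j\cup P_j$.

A node lies in at most one $B_j$ and in at most two pieces. A piece equals $P_j$ for at most $\ell$ indices $j$, because it meets at most $\ell$ of the sets $B_j$. Every out-degree is therefore at most $\ell(1+2\ell)\le3\ell^2$. The underlying undirected graph has average degree at most $6\ell^2$. By Turán's theorem, it has an independent set $I$ with $|I|\ge q/(6\ell^2+1)\ge p$.

The sets $B_i\cup P_i$, for $i\in I$, are disjoint, connected and pairwise adjacent, and each contains a neighbor of $h$. Represent a node of maximum degree in $H$ by $\{h\}$, and the other nodes of $H$ by distinct sets $B_i\cup P_i$. For each edge of $H$, select an edge of $G$ between the corresponding sets. At most three selected edges end in any one $B_i\cup P_i$. In a spanning tree of that set, their ends can be joined to a common node by paths, possibly trivial, that share only this node. These paths and the selected edges form a subdivision of $H$, a contradiction. ■

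Alon, Seymour and Thomas [AST90] proved that an $N$-node graph with no $K_q$ minor has a set of at most $q^{3/2}\sqrt N$ nodes whose removal leaves components of at most $2N/3$ nodes. We apply this recursively, as in [LT80].

**Corollary 3.1** *Let $\delta>0$ and $r=\lceil36q^3/\delta^2\rceil$. There is a set $Z$ of at most $2\delta b$ nodes such that every component of $U-Z$ has at most $r$ nodes.*

**Proof:** While some component has $N>r$ nodes, remove such a separator from it, and charge $q^{3/2}/\sqrt N$ to each of its $N$ nodes. The total charge to any node is at most

$$q^{3/2}r^{-1/2}\sum_{i\ge0}(2/3)^{i/2}\ \le\ 6q^{3/2}r^{-1/2}\ \le\ \delta.$$

The graph $U$ has at most $2b$ nodes. ■

### 3.2 An $\varepsilon k$-Approximation Algorithm

Set $\delta=1/(\ell(4\ell+1))$, take $r$ as in Corollary 3.1, and let $L=r(2r+1)$. Let $\bar w(P)$ be $w(P)$ rounded down to a multiple of $\delta M$, and extend $\bar w$ additively to packings.

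```
1. Start with the empty packing A.
2. While removing at most L pieces and adding at most L pieces gives
   a b-packing of larger rounded weight, make such an exchange.
3. Return A.
```

Each exchange raises $\bar w(A)$ by at least $\delta M$, and $\bar w(A)\le bM$, so there are at most $b/\delta$ exchanges. For fixed $H$ and $\ell$, each can be found by enumeration in polynomial time.

To keep the exchanges within the budget, we use a standard fact about sums.

**Lemma 3.2** *A list of integers in $[-r,r]$ with sum zero can be partitioned into groups, each with sum zero and at most $2r+1$ terms.*

**Proof:** Order the terms by taking a negative term whenever the current sum is positive, and a non-negative term otherwise. This is always possible because the total is zero. All partial sums lie in $[-r,r]$. If there are more than $2r+1$ terms, then two of the first $2r+2$ partial sums, counting the empty sum, coincide. The terms between them form a group. Remove it and repeat. ■

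**Lemma 3.3** *The local search algorithm has error $1/\ell$.*

**Proof:** Let $A$ be the output and $O$ any $b$-packing. Take $U$ and $Z$ as in Section 3.1. Let $A_Z$ consist of the pieces of $A$ that meet $Z$, and let $Y$ be the union of $Z$ and these pieces. Then $|Y|\le\ell|Z|\le2\ell\delta b$.

Delete from $O$ the at most $|Y|$ pieces that meet $Y$. Then delete $|Y|$ further pieces, or all the remaining ones if there are fewer. Call the result $O'$, and put $O^*=A_Z\cup O'$. The pieces of $O^*$ are disjoint. Either $O^*=A_Z$, or $\|O^*\|\le|Y|+(b-|Y|)$. Thus $O^*$ is a $b$-packing, and

$$w(O^*)\ \ge\ w(O)-4\ell\delta bM. \tag{2}$$

Each piece of $A\setminus A_Z$ or $O'$ lies within one component of $U-Z$. For each component $K$, define a *move* that replaces the pieces of $A$ contained in $K$ by the pieces of $O'$ contained in $K$. Performing any set of moves keeps the pieces disjoint, and performing all of them turns $A$ into $O^*$. A move removes at most $r$ pieces, adds at most $r$ pieces, and changes the size by an integer in $[-r,r]$.

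Introduce dummy moves that affect no piece. Assign a nominal size change of $-1$ to $b-\|A\|$ of them, and a nominal size change of $+1$ to another $b-\|O^*\|$. The size changes now sum to zero, so we may group the moves by Lemma 3.2. The real moves of one group increase the size by at most the number of $-1$ dummies in that group, which is at most $b-\|A\|$. Applied to $A$, they therefore give a $b$-packing. They also remove at most $L$ pieces and add at most $L$ pieces.

Since the algorithm stopped at $A$, no group increases $\bar w$. Summing over the groups gives $\bar w(O^*)\le\bar w(A)$. As $O^*$ has at most $b$ pieces, (2) yields

$$w(A)\ \ge\ \bar w(O^*)\ \ge\ w(O^*)-\delta bM\ \ge\ w(O)-(4\ell+1)\delta bM\ =\ w(O)-bM/\ell. \qquad ■$$

Taking $\ell=\lceil4/\varepsilon\rceil$ in Lemma 2.1 gives the following.

**Theorem 3.1** *For every fixed nearly subcubic graph $H$ and every fixed $\varepsilon>0$, the Signed Connected k-Subgraph problem has an $\varepsilon k$-approximation on graphs that exclude $H$ as a topological minor.*

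### 3.3 Classification of Graph Classes

**Theorem 3.2** *Assume P ≠ NP, and let $\mathcal G$ be a class of graphs closed under topological minors. The Signed Connected k-Subgraph problem on $\mathcal G$ falls into exactly one of three cases.*

1. *If $\mathcal G$ has bounded treewidth, the problem is solvable exactly in polynomial time.*
2. *If $\mathcal G$ has unbounded treewidth but omits some nearly subcubic graph, then for every $0<\varepsilon<1$ there is an $\varepsilon k$-approximation and there is no $k^{1-\varepsilon}$-approximation.*
3. *If $\mathcal G$ contains every nearly subcubic graph, there is a $(\frac14+\varepsilon)k$-approximation for every $\varepsilon>0$, and there is no $ck$-approximation, where $c$ is the constant of Theorem 1.2.*

*The same classification holds for the restriction to $k=n$.*

**Proof:** The cases are exhaustive. They are exclusive because graphs of maximum degree three have unbounded treewidth.

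Case 1 is the standard extension of dynamic programming on trees [HP94] to tree decompositions; see [EK14] for the case $k=n$. A state records the selected nodes of a bag, their partition into components of the partial solution, and the total number of nodes selected. For bounded treewidth there are $O(k)$ states per bag.

In case 2, the omitted graph is not a topological minor of any member of $\mathcal G$, so Theorem 3.1 applies. For the lower bound, let $J$ be a planar graph of maximum degree three. Graphs with no $J$ minor have bounded treewidth [RS86], so $J$ is a minor of some member of $\mathcal G$. A minor of maximum degree three is also a topological minor. Hence $\mathcal G$ contains every such $J$, and Theorem 1.3 applies.

Case 3 follows from Theorems 2.1 and 1.2. Both lower bounds used here were proved with $k=n$. ■

**Corollary 3.2** *Assume P ≠ NP. The graphs excluding a fixed graph $H$ as a topological minor admit an $\varepsilon k$-approximation for every $\varepsilon>0$ if and only if $H$ has at most one node of degree greater than three.*

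**Proof:** Sufficiency is Theorem 3.1. If $H$ has two nodes of degree greater than three, no nearly subcubic graph contains a subdivision of $H$, and case 3 applies. ■

Planar graphs belong to case 2, as do graphs of maximum degree at most $\Delta$ for any fixed $\Delta\ge3$. The two Kuratowski graphs lie on opposite sides of the boundary: excluding subdivisions of $K_{3,3}$ gives case 2, while excluding subdivisions of $K_5$ gives case 3.

## 4 Summary

We have determined, up to a constant factor and assuming P ≠ NP, the approximability of the signed problem posed in [HP94]. The best polynomial-time ratio is $\Theta(k)$, and it is $\Theta(n)$ when there is no cardinality bound. One node of large degree and large negative weight is enough to force this. Among classes closed under topological minors, the linear lower bound holds precisely for those containing all nearly subcubic graphs.

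Two quantitative questions remain. For general graphs, the infimum of the attainable coefficients $\alpha$ lies between $1/161$ and $1/4$ if P ≠ NP, and we have not determined it. Stronger hardness results for *d-Set Packing* with small $d$ would raise the lower bound through Lemma 1.1. For the intermediate classes, which include the planar graphs, it would be interesting to locate the best ratio more precisely between $k^{1-\varepsilon}$ and $\varepsilon k$.
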